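# THE PRICE OF HIGHER ORDER INNER OPERATORS FOR THE PRECONDITIONED LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer loop of the preconditioned Lanczos algorithm of Morgan and Scott converges quadratically. We determine what it costs to raise this order by changing the inner operator. The operators considered are built from products with $A$, arbitrary functions of a preconditioner $M$, and low rank terms formed from the current vector. The next iterate is an exact eigenvector of the operator. Suppose the operator must keep a fixed relative gap on all normalized problems with $\operatorname{cond}(M^{-1/2}AM^{-1/2})\le\kappa$ and $\operatorname{cond}(M)\le K$. For fixed $\kappa>1$ and $q\ge2$, order $2q$, or $2q+1$ with low rank terms, then takes asymptotically
$$\frac{(q-1)\log K}{\log\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)}$$
products per Lanczos step as $K\to\infty$. This number is both necessary and sufficient. Within this class, therefore, quadratic convergence (cubic with low rank terms) is the most that can be had with a number of products independent of $K$.

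**Key words.** eigenvalues, Lanczos, preconditioning, order of convergence, lower bounds

**AMS subject classifications.** 65F15, 65F08, 65Y20

## 1. Introduction

Let $(\lambda,z)$ be the smallest eigenpair of a large symmetric matrix $A$, and let $M$ be a positive definite preconditioner. The PL Algorithm of Morgan and Scott [12] applies the Lanczos iteration to a symmetrized form of $M^{-1}(A-\rho I)$, where $\rho$ is the current Rayleigh quotient. This operator has a favorable spectrum, but its eigenvector misses $z$ by $O(\rho-\lambda)$. An outer loop must therefore update $\rho$, and it converges quadratically. We ask whether another operator could keep the favorable spectrum and have a more accurate eigenvector, or even the exact one.

The rest of this section reviews earlier work. Section 2 defines the class of operators, and section 3 proves the lower bounds. Section 4 constructs operators that nearly attain them and treats the special case of preconditioned powers of $A-\rho I$.

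The double iteration was proposed by Scott [14], and its quadratic convergence with preconditioning and early termination is proved in [12]. Golub and Ye [6] use the same Krylov space with a different extraction. Wu, Xue, and Stathopoulos [17] add thick and locally optimal restarting. Cubic convergence is available if the inner problem also depends on the current vector, as in the Rayleigh quotient iteration [13] and the Jacobi–Davidson method [16]. Tuned preconditioners [5] use the current vector in a similar way. At the other extreme, shift-and-invert Lanczos [4] needs no outer loop, but it solves a linear system at every step. We describe the range between these methods.

Knyazev [10] defined preconditioned eigensolvers by polynomials in two noncommuting variables, and our class follows that idea. Asking for the best order at a given cost follows Kung and Traub [11]. Lower bounds on matrix-vector products are known for unpreconditioned eigenvalue problems [15] and linear systems [3]. They concern the total cost of reaching a tolerance. We know of no earlier lower bound on the cost of the outer order.

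An obvious candidate for order four is $M^{-2}(A-\rho I)^2$. However, Braess and Peisker [1] pointed out that the square of a good preconditioner may be a poor preconditioner for the square, so that more accurate inner solves are called for. We show that no operator in our class avoids this difficulty, and we find its leading cost at every order.

## 2. Double iterations

Fix $\kappa>1$, and put
$$\xi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mu_0=4\sqrt\kappa .$$
Let $K\ge\mu_0$. A pair of real symmetric matrices of any dimension $n\ge2$ is *admissible* if
$$I\le M\le KI,\qquad \kappa^{-1/2}M\le A\le\kappa^{1/2}M,\qquad \lambda_1(A)\le2,\quad\lambda_2(A)\ge3. \tag{1}$$
So $\kappa$ measures the quality of the preconditioner, while $K$ grows as a mesh is refined. The error of a unit vector $x$ is $e=\sin\angle(x,z)$. Its Rayleigh quotient $\rho=x^TAx$ has error comparable to $e^2$, so orders of convergence for $x$ and $\rho$ agree.

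A *form* is a finite sum of products
$$f_j(M)\,A\,f_{j-1}(M)\cdots A\,f_0(M),$$
where the $f_i$ are arbitrary real functions on $[1,K]$. Its *degree* is the largest $j$ that occurs. A form that is applied to a vector with $d$ products with $A$ has degree at most $d$. Work with $M$ is not counted.

**THE DOUBLE ITERATION.** Given a unit vector $x$ near $z$, repeat 1 to 3.

1. Compute the data $\gamma=(x^TG_ix)_i$ for a fixed finite list of forms $G_i$.
2. Define the inner operator by a finite sum
$$N=P_\gamma+\sum_i(U_{i,\gamma}x)(V_{i,\gamma}x)^T. \tag{2}$$
Here $P_\gamma,U_{i,\gamma},V_{i,\gamma}$ are forms in which only the coefficient functions vary with $\gamma$. Each coefficient $f(\mu,\gamma)$ is continuous in $\gamma$ for each $\mu$.
3. Select a real eigenpair $(\theta,x_+)$ of $N$ with $\|x_+\|=1$, and replace $x$ by $x_+$.

A specification of these steps is a *rule*. It may depend on $\kappa$ and $K$, but not on $n$. Its degree is that of $P_\gamma$, so the work of computing the data and the low rank terms is free. A rule is *plain* if it has no low rank terms.

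A rule has *order* $r$ if, for each $n$, there are $c,e_0>0$ such that $\sin\angle(x_+,z)\le ce^r$ for all admissible pairs of dimension $n$ and all $e\le e_0$. Thus "order $r$" means order at least $r$.

The *spread* of a rule is the supremum, over admissible pairs and with $x=z$, of
$$\frac{\max|\nu-\theta|}{\min|\nu-\theta|},$$
where $\nu$ runs over the other $n-1$ eigenvalues of $N$. It is infinite if $\theta$ can be multiple. The spread is the inverse relative gap whose square root appears in the standard bound on the number of Lanczos steps [13]. Our lower bounds concern this ratio. They do not assume that $N$ is symmetrizable.

Orders can be verified as follows. Suppose $N$ is continuous in $(A,M,x)$, and at $x=z$ it has the eigenvector $z$ with a simple eigenvalue. Suppose also that, for some scalar $\theta'$,
$$Nz=\theta'z+O(e^r). \tag{3}$$
A rank one change of size $O(e^r)$ then makes $z$ an exact eigenvector. A simple eigenvector is locally a Lipschitz function of the matrix, and the admissible pairs of dimension $n$ form a compact set. So the rule that follows this eigenvalue has order $r$.

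For instance, with $\Pi=I-xx^T$, consider
$$N=M^{-1}(A-\rho I)\qquad\text{and}\qquad N=\Pi M^{-1}\Pi(A-\rho I). \tag{4}$$
The first is the PL Algorithm with a fixed preconditioner and a converged inner loop. The second has the null vector $(A-\rho I)^{-1}x$, so it gives the Rayleigh quotient iteration. Both have degree one, and by (3) they have orders two and three. At $x=z$ their nonzero eigenvalues are those of $(A-\lambda I)^{1/2}M^{-1}(A-\lambda I)^{1/2}$. These lie in $[\kappa^{-1/2}/3,\kappa^{1/2}]$, so the spread is at most $3\kappa$ for every $K$.

## 3. Limits on the order of convergence

We first show that high order forces $P_\gamma$ to have a special shape. The test vector in the proof, on which all short words act independently, is a standard device for noncommutative polynomials. Compare Bergman's Nullstellensatz in [8].

All test preconditioners are diagonal. Allowing Cholesky factors of $M$ in the forms would therefore not affect the lower bounds.

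**LEMMA 1.** *Let $q\ge2$. Suppose a rule has degree at most $d$, finite spread $C$, and order $r$, where either*

(i) *$r>2q-1$, or*

(ii) *the rule is plain and $r>2q-2$.*

*Let $\Sigma\subset[\mu_0,K]$ be a finite set containing $\mu_0$ and $K$. Then there are a form $F$ of degree at most $d$, a form $Q$, and a polynomial $p$ with $\deg p<q$ and $p(0)=0$, such that the following hold for every diagonal $M$ with entries in $\Sigma$.*

(a) *For every complex matrix $A$,*
$$F(A,M)=p(A-I)+Q(A,M)(A-I)^q .$$

(b) *The scalar $F(\mu_0,\mu_0)$ is nonzero. If $A$ is Hermitian and $\kappa^{-1/2}M\le A\le\kappa^{1/2}M$, then the spectral radius of $F(A,M)$ is at most $\Lambda\equiv C|F(\mu_0,\mu_0)|$.*

*In case* (i), *$F$ does not depend on $\Sigma$. If $q>d$, then $Q=0$.*

*Proof.* Write $B=A-I$, and let $\ell$ exceed the degrees of all forms in the rule.

*Words.* Let $E_\mu$ project onto the coordinates where $M$ equals $\mu$. A word of degree $k$ is a product $J_kBJ_{k-1}\cdots BJ_0$, in which each $J_i$ is either $I$ or an $E_\mu$ with $\mu\in\Sigma\setminus\{K\}$. Call it *reduced* if it is $I$ or if $J_0\ne I$. Every word is uniquely $wB^j$ with $w$ reduced. When the entries of $M$ lie in $\Sigma$, we can therefore expand
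$$P_\gamma=\sum_{w\text{ reduced}}\ \sum_{j=0}^dc_{w,j}(\gamma)\,wB^j, \tag{5}$$
using only words of degree at most $d$. The coefficients are continuous in $\gamma$.

*Two blocks.* Index the coordinates of a first block by the sequences $(a_k,\dots,a_0)$ in $\Sigma$ with $0\le k\le\ell$. Let $M_1$ have the entry $a_k$ at such an index. Join each sequence with $k\ge1$ to the one obtained by deleting $a_k$. Let $A_1$ be $M_1$ plus $\varepsilon$ times the adjacency matrix of this forest, with $\varepsilon>0$ small, and put $B_1=A_1-I$.

Let $t$ be the sum of the coordinate vectors with $k=0$. Then $E_{a_k}B_1\cdots B_1E_{a_0}t$ is $\varepsilon^k$ times the coordinate vector of $(a_k,\dots,a_0)$, plus terms with shorter indices. These vectors form a basis. The words of degree at most $\ell$, applied to $t$, are equal in number and have the same span. So they also form a basis.

Let $\mathcal W_j$ be the span of the vectors $wB_1t$ with $w$ any word of degree less than $j$. It follows that the vectors $wt$, with $w$ reduced and of degree at most $\ell$, are independent modulo $\mathcal W_\ell$.

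The second block has dimension $\ell$ and $M_2=\mu_0I$. Let $A_2$ be tridiagonal with off-diagonal entries $\varepsilon$ and diagonal $(\mu_0,\dots,\mu_0,\mu_0+s)$, where $0\le s\le\varepsilon$. Put $B_2=A_2-I$, and let $u$ be the first coordinate vector. The function $g(s)=u^TB_2^{-1}u$ is strictly decreasing, since its derivative is $-[(B_2^{-1})_{1\ell}]^2$.

*The test problems.* Take $M=1\oplus M_1\oplus M_2$ and
$$A-I=\begin{pmatrix}\eta^2t^TB_1t&-\eta(B_1t)^T&\delta u^T\\-\eta B_1t&B_1&0\\ \delta u&0&B_2\end{pmatrix},$$
and let $\delta\downarrow0$. In case (i), take $\eta=\delta$ and $x=(1,0,0)$. In case (ii), fix a small $\eta>0$ and take $x$ along $(1,\eta t,0)$. The pairs are admissible because $A-M$ is small. At $\delta=0$ we have $\lambda=1$ and $x=z$.

Put $\beta=\lambda-1$ and scale the eigenvector as $z=(1,z_1,z_2)$. The three block rows give
$$z_1=\eta(B_1-\beta I)^{-1}B_1t,\qquad z_2=-\delta(B_2-\beta I)^{-1}u,$$
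$$\beta(1+\eta t^Tz_1)=-\delta^2u^T(B_2-\beta I)^{-1}u .$$
Hence $z_1/\eta=t+O(\delta^2)$ and $e=O(\delta)$. Also $\beta/\delta^2$ tends to a fixed nonzero multiple of $g(s)$.

A form of degree less than $\ell$, applied to $x$, never reaches the last coordinate of the second block. So **the data $\gamma$ do not depend on $s$**. They converge to the data $\gamma_*$ at $\delta=0$, and $N$ converges as well. The order assumption gives
$$Nz=\theta z+O(\delta^r). \tag{6}$$
In particular, $\theta$ tends to the eigenvalue $\theta_*$ belonging to $x$ at $\delta=0$.

*The coefficients.* Let $\mathcal V_j=\mathbb R\oplus\mathcal W_j\oplus\mathbb R^\ell$. Functions of $M$ preserve $\mathcal V_j$, and $B\mathcal V_j\subset\mathcal V_{j+1}$. Moreover, $B(0,v,0)-(0,B_1v,0)\in\mathcal V_0$ for all $v$. Therefore
$$P_\gamma(A,M)z\equiv(0,P_\gamma(A_1,M_1)z_1,0)\pmod{\mathcal V_\ell}.$$
In case (i) the low rank terms have range in $\mathcal V_\ell$, because $x\in\mathcal V_0$. In case (ii) there are none.

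Since $B_1z_1=\beta z_1+\eta B_1t$, each word in (5) satisfies $wB_1^jz_1\equiv\beta^jwz_1$ modulo $\mathcal W_\ell$. The vectors $wz_1/\eta$ converge to the vectors $wt$, which are independent modulo $\mathcal W_\ell$. So (6) yields
$$\sum_jc_{I,j}(\gamma)\beta^j=\theta+O(\delta^r/\eta),\qquad \sum_jc_{w,j}(\gamma)\beta^j=O(\delta^r/\eta)\quad(w\ne I).$$

The first relation gives $c_{I,0}(\gamma_*)=\theta_*$. Use the second with $d+1$ different values of $s$. This is a Vandermonde system for the numbers $c_{w,j}(\gamma)\delta^{2j}$, and its nodes $\beta/\delta^2$ have distinct limits. Thus
$$c_{w,j}(\gamma)=O(\delta^{r-2j}/\eta)\qquad(w\neq I).$$
In both cases this tends to zero for $j<q$. So $F=P_{\gamma_*}-\theta_*I$ satisfies (a), with $Q=0$ if $q>d$. In case (i), $\gamma_*$ and $\theta_*$ are computed from the $1\times1$ block $A=M=1$, so they do not depend on $\Sigma$.

*The spectrum.* Take the test problem with $\delta=0$. Append the $1\times1$ pair $(\mu_0,\mu_0)$ and any real pair $(A',M')$ as in (b), and pad $x$ with zeros. The result is admissible, since $A'\ge4I$. The data are still $\gamma_*$, and the selected eigenvalue is still $\theta_*$. Now $N-\theta_*I$ has $F(\mu_0,\mu_0)$ and $F(A',M')$ as direct summands, so (b) follows from the definition of spread.

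For Hermitian $A'$, append instead
$$\begin{pmatrix}\operatorname{Re}A'&-\operatorname{Im}A'\\ \operatorname{Im}A'&\operatorname{Re}A'\end{pmatrix}$$
with the preconditioner $M'\oplus M'$. This matrix is similar to $A'\oplus\overline{A'}$ by a unitary matrix that commutes with $M'\oplus M'$. □

We will evaluate (a) at matrices for which $A-I$ is nilpotent. These are far from admissible. The next lemma, a matrix version of Bernstein's argument for polynomials bounded on an interval [2], carries (b) out to them.

**LEMMA 2.** *There is a $c_0\in(0,1)$, depending only on $\kappa$, with the following property. Let $d\ge1$ and $h=c_0/d$. Let $\Phi$ be a polynomial of total degree at most $d$ in the entries of a complex square matrix $S$. Suppose $|\Phi(S)|\le1$ for Hermitian $S$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Then*
$$|\Phi(D+\Delta)|\le3\xi^{-d}$$
*whenever $D$ is diagonal with entries in $\{0,1\}$ and $\|\Delta\|\le2h$.*

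*Proof.* Let $a$ be the midpoint of the interval. Its half-width is $2a/(\xi+\xi^{-1})$. Put
$$R=\frac{1+1/d}{\xi},\qquad V=\frac{R\Delta-R^{-1}\Delta^*}{R^2-R^{-2}},$$
$$S(\zeta)=D+a\Big(1-\frac{\zeta+\zeta^{-1}}{R+R^{-1}}\Big)(I-D)+\zeta V+\zeta^{-1}V^* .$$
Then $S(R)=D+\Delta$.

For $|\zeta|=1$, $S(\zeta)$ is Hermitian. Its first two terms form a diagonal matrix whose entries lie in the interval, at distance at least $c/d$ from the ends, with $c=c(\kappa)>0$. Also $\|V\|\le2h/(\xi^{-1}-\xi)$. So for small $c_0$ we have $|\Phi(S(\zeta))|\le1$ on the unit circle.

The function $\zeta^{-d}\Phi(S(\zeta))$ is analytic outside the circle, including at infinity. By the maximum principle, $|\Phi(S(R))|\le R^d\le3\xi^{-d}$. □

We can now prove the main lower bound.

**THEOREM 1.** *Let $q\ge2$ and $d\ge1$. Suppose a rule of degree at most $d$ has order greater than $2q-1$, or is plain and has order greater than $2q-2$. Then its spread satisfies*
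$$C\ \ge\ c\,d^{-2}\,K\,\xi^{d/(q-1)},$$
*where $c>0$ depends only on $\kappa$ and $q$.*

*Proof.* Take $h$ from Lemma 2, and set
$$\mu_*=K\Big(\frac{h^q\xi^d}{3q^3}\Big)^{1/(q-1)}\le hK .$$
Since $q/(q-1)\le2$, it is enough to show $C\ge c\mu_*$. Since $C\ge1$, we may assume that $\mu_*\ge q\mu_0$ and that $C$ is finite. Apply Lemma 1 with $\Sigma$ consisting of $\mu_0$, $K$, and the points
$$1+\frac{i(\mu_*-1)}{q-1},\qquad i=1,\dots,q-1. \tag{7}$$
We claim that
$$|F(\mu,\mu)-p(\mu-1)|\le\Lambda\mu/\mu_*\qquad(\mu\in\Sigma,\ \mu\le\mu_*). \tag{8}$$

Fix such a $\mu$, and put
$$b=\mu-1,\qquad\Omega=3q\Lambda\xi^{-d},\qquad\chi=(\mu/K)^{q-1}h^{-q}\le1 .$$
Let $\omega$ be a primitive $q$th root of unity, let $Z=\operatorname{Diag}(1,\omega,\dots,\omega^{q-1})$, and let $T$ be the cyclic shift of dimension $q$. Define
$$M=\operatorname{Diag}(\mu,K,\dots,K),\qquad A(y)=I+bZ+yM^{1/2}TM^{1/2},$$
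and $f(y)=\operatorname{tr}F(A(y),M)$.

For $|y|\le h$, the matrix $S=M^{-1/2}A(y)M^{-1/2}$ is within $2h$ of $\operatorname{Diag}(1,0,\dots,0)$. Lemma 1(b) and Lemma 2, applied to the trace as a polynomial in $S$, give $|f(y)|\le\Omega$. Conjugation by $Z$ fixes $M$ and multiplies $T$ by a primitive $q$th root of unity. So $f$ is a polynomial in $y^q$.

The characteristic polynomial of $A(y)-I$ is
$$\beta^q-b^q-y^q\mu K^{q-1}.$$
So $A(y)-I$ is nilpotent when $y^q=-b^q/(\mu K^{q-1})$. At that point Lemma 1(a) gives $f=q\,p(0)=0$. This value of $y^q$ has modulus at most $\chi h^q$. The Schwarz lemma, applied to $f-f(0)$ in the variable $y^q$, gives
$$|f(0)|\le2\Omega\chi . \tag{9}$$

At $y=0$ the matrices are diagonal. With $\psi(\beta)=F(1+\beta,K)$,
$$f(0)=F(\mu,\mu)+\sum_{k=1}^{q-1}\psi(b\omega^k).$$
Lemma 2 in dimension one gives $|\psi|\le\Omega$ on $|\beta|\le hK$. By Lemma 1(a), $p$ is the Taylor polynomial of $\psi$ of degree $q-1$. Cauchy's estimates give $|\psi-p|\le q\Omega$ on this disk, and $\psi-p$ vanishes to order $q$ at zero. Hence
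$$|\psi(b\omega^k)-p(b\omega^k)|\le q\Omega\,(b/(hK))^q\le q\Omega\chi .$$
Finally, $\sum_{k=1}^{q-1}p(b\omega^k)=-p(b)$, because $\deg p<q$ and $p(0)=0$. With (9), this gives
$$|F(\mu,\mu)-p(b)|\le\big(2+q(q-1)\big)\Omega\chi\le q^2\Omega\chi=\Lambda(\mu/\mu_*)^{q-1},$$
which proves (8).

By (8) and Lemma 1(b), $|p(\mu-1)|\le2\Lambda$ at the points (7). Together with $p(0)=0$, this controls $p$ at $q$ equally spaced nodes. Lagrange interpolation gives $|p(b)|\le c_q\Lambda b/(\mu_*-1)$ for $0\le b\le\mu_*-1$. Using (8) once more,
$$|F(\mu_0,\mu_0)|\le(c_q+1)\Lambda\mu_0/\mu_* .$$
Since $\Lambda=C|F(\mu_0,\mu_0)|\ne0$, we obtain $C\ge\mu_*/((c_q+1)\mu_0)$. □

Take $q=2$ and keep $d$ fixed. A plain rule of order above two, or any rule of order above three, then has spread at least proportional to $K$. The unpreconditioned choice $N=A$ already has spread at most $\sqrt\kappa K$. So at bounded degree the orders of the rules (4) cannot be raised without losing all but a constant factor of their improvement in spread.

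The next theorem covers the attempt to remove the outer loop altogether.

**THEOREM 2.** *Let $d\ge1$. A rule of degree at most $d$ and order greater than $2d+1$ has spread at least $K/(8\sqrt\kappa\,d^2)$. In particular, this holds if $x_+=\pm z$ for all $x$ near $z$.*

*Proof.* The claimed bound is $K/(2d^2\mu_0)$. We may assume that it exceeds one and that the spread $C$ is finite.

Apply Lemma 1(i) with $q=d+1$ and $\Sigma=\{\mu_0,\mu,K\}$. Then $Q=0$. The form $F$ does not depend on $\mu$, and neither does $p(\beta)=F(1+\beta,K)$. So $|p|\le\Lambda$ on $[\mu_0-1,K-1]$.

Let $\Lambda'$ be the maximum of $|p|$ on $[0,K-1]$. Markov's inequality [2] gives $|p'|\le2d^2\Lambda'/(K-1)$ there. Hence
$$|p(b)|\le2d^2\Lambda'\mu_0/K<\Lambda'\qquad(0\le b\le\mu_0-1).$$
Thus $\Lambda'\le\Lambda$. Taking $b=\mu_0-1$ gives $\Lambda/C\le2d^2\Lambda\mu_0/K$. □

## 4. Implementation and examples

We first give operators that match Theorem 1, up to constants and the factor $d^2$. They come from approximating only the remainder in a Neumann series for a shifted inverse.

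We use the standard bound for preconditioned Chebyshev iteration [7]. Suppose $H$ has a positive definite preconditioner satisfying the middle inequality in (1). Then $m$ steps from a zero initial guess use $m-1$ products with $H$ and define a symmetric approximate inverse $X$ with
$$\|H^{1/2}XH^{1/2}-I\|\le2\xi^m . \tag{10}$$

*Example* 1. Given $d\ge q\ge2$, put
$$m=d-q+1,\qquad\tau=\max\{1,\ \sqrt\kappa K(4\xi^m)^{1/(q-1)}\}.$$
Let $X$ be as in (10) for $H=A+\tau I$, with the preconditioner $M+\tau I$. For the current vector, set
$$\sigma=\rho-4\|(A-\rho I)x\|^2,\qquad B=A-\sigma I,\qquad\alpha=\tau+\sigma,\qquad Y=-B/\alpha .$$
With $\Pi=I$ or $\Pi=I-xx^T$, define
$$N=I+Y+\dots+Y^{q-1}+\alpha\,\Pi X\Pi\,Y^q, \tag{11}$$
and select the eigenvalue nearest to one. This is a rule with data $x^TAx$, $x^TA^2x$, and $x^TXx$. Applying $N$ takes $q+(m-1)=d$ products with $A$.

**THEOREM 3.** *The rule* (11) *has order $2q$ if $\Pi=I$, in which case it is plain. It has order $2q+1$ if $\Pi=I-xx^T$. In both cases its spread is at most*
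$$c'\big(1+K\xi^{d/(q-1)}\big),$$
*where $c'$ depends only on $\kappa$ and $q$. For small $e>0$, $B$ is positive definite and $N$ is self-adjoint in the inner product $u^TB^qv$.*

*Proof.* Since $I-Y=H/\alpha$,
$$\alpha H^{-1}=I+Y+\dots+Y^{q-1}+\alpha H^{-1}Y^q .$$
Therefore
$$I-N=BH^{-1}-\alpha(\Pi X\Pi-H^{-1})Y^q .$$

First let $x=z$. Then $\sigma=\lambda$ and $Nz=z$. The remaining eigenvalues of $I-N$ are those of its compression to $z^\perp$. After conjugation by $B^{q/2}$, this compression is the symmetric operator
$$BH^{-1}-(-1)^q\alpha^{1-q}B^{q/2}(X-H^{-1})B^{q/2}\quad\text{on }z^\perp .$$
By (10), the second term lies between $\pm2\xi^m(\|B\|/\alpha)^{q-1}BH^{-1}$. We have $\|B\|\le\sqrt\kappa K$ and $\alpha\ge\tau$, so it lies between $\pm\frac12BH^{-1}$.

On $z^\perp$ the eigenvalues of $BH^{-1}$ lie in $[1/(1+\alpha),1]$. So one is a simple eigenvalue of $N$, and the spread is at most $3(1+\alpha)\le3(\tau+3)$. This is the stated bound.

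For general $x$, let $\beta=\lambda-\sigma=O(e^2)$. Then $Nz$ is a multiple of $z$ plus $\alpha(-\beta/\alpha)^q\Pi X\Pi z$. This last vector is $O(e^{2q})$, and it is $O(e^{2q+1})$ if $\Pi=I-xx^T$. The orders follow from (3).

Finally, let $\varepsilon=\rho-\lambda$. Since $\lambda_2-\lambda_1\ge1$, we have $\|(A-\rho I)x\|^2\ge\varepsilon-\varepsilon^2$. So $\sigma<\lambda$ when $0<\varepsilon\le1/2$. The matrix $B^qN$ is a polynomial in $B$ plus a multiple of $B^q\Pi X\Pi B^q$, so it is symmetric. □

The three-term Lanczos recurrence therefore applies to (11). The vector $B^qv$ needed for its inner products is computed anyway in forming $Nv$.

Put
$$L=\frac{\log K}{\log(1/\xi)} .$$
Fix $\kappa$, $q\ge2$, and a bound $C\ge2c'$ on the spread. Theorems 1 and 3 together show that the least number of products per Lanczos step is
$$(q-1)L+O(\log\log K)\qquad(K\to\infty). \tag{12}$$
This holds for rules of any order in $(2q-1,2q+1]$ and for plain rules of any order in $(2q-2,2q]$. To leading order, (12) is the Chebyshev cost of solving a linear system with $A$ to relative accuracy $K^{-(q-1)}$.

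*Example* 2. The most direct extension of the PL Algorithm is
$$N=Q\,(A-\rho I)^q, \tag{13}$$
where $Q$ is a fixed preconditioner for the $q$th power and the eigenvalue nearest to zero is selected. Say that $Q$ *uses $m$ products* if it is computed by a scheme
$$v_0=v,\qquad v_i=A\sum_{l<i}f_{il}(M)v_l\quad(1\le i\le m),\qquad Qv=\sum_{l\le m}f_l(M)v_l . \tag{14}$$
The best such $Q$ has a cost that is quadratic in $q$.

**THEOREM 4.** *Fix $\kappa>1$, $q\ge2$, and a sufficiently large $C$. As $K\to\infty$, the least number of products in a scheme* (14) *for which* (13) *has spread at most $C$ is*
$$\big(\lfloor q^2/4\rfloor+o(1)\big)L .$$

*Proof.* For the upper bound, put $Q_0=I$, $Q_1=M^{-1}$, and $Q_q=X_qQ_{q-2}X_q$. Here $X_q$ satisfies (10) for $H=A$, with the fewest steps that make the right side at most $\frac12(\kappa K)^{-(q-1)/2}$. Since $\operatorname{cond}(A)\le\kappa K$, the matrix
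$$A^{q/2}X_qA^{-(q-2)/2}=A^{(q-1)/2}\,(A^{1/2}X_qA^{1/2})\,A^{-(q-1)/2}$$
is within $\frac12$ of $I$. By induction, the condition number of $A^{q/2}Q_qA^{q/2}$ is bounded independently of $K$. On $z^\perp$ we have $A/3\le A-\lambda I\le A$, so the spread is bounded too. The number of products is
$$\big((q-1)+(q-3)+\cdots\big)L+O(1)=\lfloor q^2/4\rfloor L+O(1).$$

For the lower bound, put $B=A-I$ and $N=QB^q$. Take direct sums with the $1\times1$ pairs $(1,1)$ and $(\mu_0,\mu_0)$, as in Lemma 1. After scaling $Q$, all eigenvalues of $N$ then have moduli in $[1/C,C]$ for every real pair with $\mu_0I\le M\le KI$ and $\kappa^{-1/2}M\le A\le\kappa^{1/2}M$.

Let $j=\lceil q/2\rceil$ and $k=\lfloor q/2\rfloor$. Fix a small $\eta>0$, and let $K$ be large. Take $M=\operatorname{Diag}(\mu_1,\dots,\mu_{q-1},K)$ with
$$\mu_i=i\mu_0\quad(i\le j),\qquad\mu_i=i\eta K\quad(j<i<q),$$
and put $b_i=\mu_i-1$. Let $A=M^{1/2}SM^{1/2}$, where $S$ is the arrowhead matrix with leading block $I_{q-1}$ and
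$$S_{iq}=1,\qquad S_{qi}=u_i\quad(i<q),\qquad S_{qq}=u_q .$$
Let $\Psi(u)$ be the $j$th elementary symmetric function of the eigenvalues of $N$. We bound it from above and from below.

Write the computation of $(\nu I-N)v$ as one block linear system in $v_0,\dots,v_{m+q}$. By block elimination, its determinant is $\det(\nu I-N)$. Each entry of $A$ occurs linearly in at most $m+q$ rows. So $\Psi$ has degree at most $m+q$ in each $u_i$.

For small $\varepsilon>0$, consider the box
$$0<u_i\le\varepsilon^2/q\quad(i<q),\qquad\kappa^{-1/2}+\varepsilon\le u_q\le\kappa^{1/2}-\varepsilon .$$
There $S$ is diagonally similar to a symmetric matrix with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The similarity commutes with $M$, so $|\Psi|\le(2C)^q$ on the box.

Bernstein's inequality [2] says that a polynomial of degree $l$ bounded by one on $[-1,1]$ is bounded by $|w+\sqrt{w^2-1}|^l$ at a complex point $w$, taking the branch of larger modulus. Apply it in each variable. For any fixed $c_1$, we get
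$$|\Psi(u)|\le(2C)^qR^{m+q}\qquad\text{when all }|u_i|\le c_1\eta, \tag{15}$$
where $R\to1/\xi$ as first $\eta\to0$ and then $\varepsilon\to0$.

Now choose $u=u(t)$ so that $B$ has the characteristic polynomial
$$\pi_t(\beta)=\beta^k\Big(\prod_{i\le j}(\beta-b_i)+t\Big).$$
The trace determines $u_q$, and the other entries are given by
$$\mu_iKu_i=-\pi_t(b_i)\Big/\prod_{l<q,\ l\ne i}(b_i-b_l).$$
Let $|t|\le(\eta K)^k$. The right side is $O(\eta K)$ for $i\le j$ and $O((\eta K)^2)$ for $j<i<q$. Also $Ku_q=O(\eta K)$. The constants depend only on $\kappa$ and $q$, so (15) applies.

At $t=0$ we have $u_1=\dots=u_j=0$. Then $B$ is block triangular, with diagonal blocks $b_1,\dots,b_j$ and a nilpotent block. Hence $|\Psi(u(0))|\ge C^{-j}$.

Let $t_0=-\prod_{i\le j}(-b_i)$, which is nonzero and independent of $K$. For $t\ne t_0$, the range of $B^k$ is an invariant subspace of dimension $j$ on which $B$ has determinant $\pm(t-t_0)$. So the $j$th compound matrices satisfy
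$$\textstyle\bigwedge^j(B^q)=\pm(t-t_0)^j\bigwedge^j(B^k).$$
Since $\Psi=\operatorname{tr}\big(\bigwedge^jQ\cdot\bigwedge^j(B^q)\big)$, the polynomial $\Psi(u(t))$ is divisible by $(t-t_0)^j$. The maximum principle for the quotient gives
$$\max_{|t|=(\eta K)^k}|\Psi(u(t))|\ge c\,(\eta K)^{jk},$$
with $c>0$ independent of $K$.

Comparison with (15) gives $(m+q)\log R\ge jk\log K-O(1)$. Since $jk=\lfloor q^2/4\rfloor$, the result follows by letting $K\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. □

Table 1 summarizes the counts. From $q=4$ on, every preconditioned power (13) is asymptotically more expensive than (11).

TABLE 1. *Least number of products with $A$ per Lanczos step for bounded spread, to leading order.*

| $q$ | Order, plain | Order with low rank terms | Best rule | Best rule of type (13) |
|---|---|---|---|---|
| 1 | 2 | 3 | 1 | 1 |
| 2 | 4 | 5 | $L$ | $L$ |
| 3 | 6 | 7 | $2L$ | $2L$ |
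| 4 | 8 | 9 | $3L$ | $4L$ |
| 5 | 10 | 11 | $4L$ | $6L$ |

## 5. Conclusion

Consider double iterations of the form (2) whose degree and spread are bounded independently of $K$. Among these, the quadratic convergence of the PL Algorithm is optimal for plain rules, and cubic convergence is optimal in general. Each further two orders cost asymptotically $L$ products in every Lanczos step. An operator that gives the exact eigenvector needs degree at least proportional to $\sqrt K$ to have bounded spread.

These are worst-case results in exact arithmetic, for preconditioners known only to be spectrally equivalent to $A$. If $M^2$ is also equivalent to $A^2$ (see [9] for the distinction), then $M^{-2}(A-\rho I)^2$ has order four and bounded spread.

Several questions remain. The lower bounds do not cover rules that save earlier vectors, enlarge the dimension of the inner problem, or follow the inner loop with a Rayleigh–Ritz step for $A$. The factor $d^2$ between Theorems 1 and 3 is open. We have also not studied the behavior of (11) in finite precision.

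## REFERENCES

[1] D. Braess and P. Peisker, *On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning*, IMA J. Numer. Anal., 6 (1986), pp. 393–404.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] T. Ericsson and A. Ruhe, *The spectral transformation Lanczos method for the numerical solution of large sparse generalized symmetric eigenvalue problems*, Math. Comp., 35 (1980), pp. 1251–1268.

[5] M. A. Freitag and A. Spence, *A tuned preconditioner for inexact inverse iteration applied to Hermitian eigenvalue problems*, IMA J. Numer. Anal., 28 (2008), pp. 522–551.

[6] G. H. Golub and Q. Ye, *An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems*, SIAM J. Sci. Comput., 24 (2002), pp. 312–334.

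[7] L. A. Hageman and D. M. Young, *Applied Iterative Methods*, Academic Press, New York, 1981.

[8] J. W. Helton and S. A. McCullough, *A Positivstellensatz for non-commutative polynomials*, Trans. Amer. Math. Soc., 356 (2004), pp. 3721–3737.

[9] V. Faber, T. A. Manteuffel, and S. V. Parter, *On the theory of equivalent operators and application to the numerical solution of uniformly elliptic partial differential equations*, Adv. in Appl. Math., 11 (1990), pp. 109–163.

[10] A. V. Knyazev, *Preconditioned eigensolvers—an oxymoron?*, Electron. Trans. Numer. Anal., 7 (1998), pp. 104–123.

[11] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. Assoc. Comput. Mach., 21 (1974), pp. 643–651.

[12] R. B. Morgan and D. S. Scott, *Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems*, SIAM J. Sci. Comput., 14 (1993), pp. 585–593.

[13] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, NJ, 1980.

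[14] D. S. Scott, *Solving sparse symmetric generalized eigenvalue problems without factorization*, SIAM J. Numer. Anal., 18 (1981), pp. 102–110.

[15] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing, 2018, pp. 1249–1259.

[16] G. L. G. Sleijpen and H. A. van der Vorst, *A Jacobi–Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 401–425.

[17] L. Wu, F. Xue, and A. Stathopoulos, *TRPL+K: Thick-restart preconditioned Lanczos+K method for large symmetric eigenvalue problems*, arXiv:1711.10128, 2017.
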